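# Mean Field Network Reconstruction for Couplings of Any Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field rules infer the couplings of a kinetic Ising model from equal-time and one-step-delayed correlations. We prove that for partially symmetric Sherrington–Kirkpatrick couplings these rules fail already at the second update, however their gains are chosen. We then give an asymptotically exact rule, made of one linear regression on several lags and a gain estimate from a few further transitions. It applies to every coupling matrix with bounded operator norm and uniformly small entries, in fields of bounded mean square. No randomness or symmetry is assumed. For large $N$, the relative error falls below any prescribed level with $O(N)$ observations. For repeated trials, observed at a fixed time after a start from independent spins, this holds at every coupling strength. For one stationary trajectory it holds under a fading memory condition, which we verify in an explicit range of couplings.

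**Introduction.—** Recordings of many neurons or genes show how the units covary, and one would like to convert this information into connection strengths. A standard test case is the synchronously updated kinetic Ising model of $N$ spins $s_i=\pm1$,
$$
\Pr(s(t+1)\mid s(t))=\prod_i\frac{e^{s_i(t+1)\theta_i(t)}}{2\cosh\theta_i(t)},\qquad \theta(t)=h(t)+J(t)s(t).\tag{1}
$$
Its likelihood can be maximized iteratively, and such logistic regressions have rigorous guarantees for related Ising dynamics [2]. Each iteration, however, goes through the data again. Roudi and Hertz [1] showed how to read off approximate couplings from two correlation matrices that are computed only once. They treated Sherrington–Kirkpatrick (SK) couplings of variance $g^2/N$, with $J_{ij}$ independent of $J_{ji}$. At weak coupling, zero field and unlimited data, their naive mean field (nMF) and TAP rules have mean square errors $g^6/N$ and $4g^{10}/N$. Both are fixed fractions of the signal $g^2/N$.

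Mézard and Sakellariou [3] argued that a better choice of gains removes this error at every $g$ when the couplings are fully asymmetric. The learning curve of their rule was computed with replicas in [4]. The argument needs Gaussian local fields, and reciprocal couplings destroy this property. For partial symmetry, the rules compared in [5] and the refinement in [6] remain approximations. More recently, Clark [7] derived Shen and Hu's equivalence between the covariances of nonlinear and linear networks with independent couplings. Wakhloo and Mizera [8] derived related equations for spiking networks and use a high-frequency limit to obtain the connectivity. As far as we know, none of these inversions has been proved exact.

Here we prove that including earlier lags gives an asymptotically exact inversion for arbitrary matrices of bounded norm with small entries. The result holds at any strength for fixed observation times, and under fading memory in a stationary state. Regression on the past goes back to Granger [9]. Rescaling least squares to fit a nonlinear model is classical for Gaussian regressors [10]. Our task is to show that their combination works for the non-Gaussian data that the network itself generates.

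We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Throughout, for some fixed $\kappa$ of any size,
$$
\|J(t)\|\le\kappa,\qquad |h(t)|\le\kappa\sqrt N .\tag{2}
$$
Except in the stationary case, the spins $s_i(0)$ are independent with means $\tanh\theta_i(-1)$, where $\theta(-1)$ is a fixed vector of length at most $2\kappa\sqrt N$. This includes a uniform start, and a start from any fixed state at time $-1$.

The gains are $a_i(t)=E\,\mathrm{sech}^2\theta_i(t)$, and $A(t)=\mathrm{diag}(a_i(t))$. Since $|\theta(t)|\le2\kappa\sqrt N$ and $\mathrm{sech}^2x\ge e^{-2|x|}$, Jensen's inequality gives
$$
\sum_i\log^2a_i(t)\le16\kappa^2N,\qquad \#\{i:a_i(t)<\nu\}\le\frac{16\kappa^2N}{\log^2\nu}\quad(0<\nu<1).\tag{3}
$$
The same bounds hold for empirical averages of $\mathrm{sech}^2\theta_i$.

**One-lag and multi-lag learning rules.—** Let $m=Es(t)$, $C=\mathrm{Cov}\,s(t)$ and $D=\mathrm{Cov}(s(t+1),s(t))$. The rules of [1,3] multiply $DC^{-1}$ on the left by a diagonal matrix. The rule of [6] first removes the diagonal of $D$. We call all of these *one-lag rules*.

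We use instead the window $X=(s(t),s(t-1),\dots,s(t-p))$. Put $\mathbf C=\mathrm{Cov}\,X$ and $\mathbf D=\mathrm{Cov}(s(t+1),X)$. For $\gamma\ge0$ let
$$
B^\gamma=\text{the }N\times N\text{ block of }\mathbf D(\mathbf C+\gamma)^{-1}\text{ that multiplies }s(t).\tag{4}
$$
We write $B$ for this block when $p=t$ and $\gamma=0$.

Suppose that $\kappa$ and a bound $|J_{ij}|\le\lambda$ are known. Let $\mathrm{cap}(\cdot)$ lower all singular values above $\kappa$ to $\kappa$. The multi-lag rule has four steps.

1. From a first batch of data, compute the empirical versions $\hat m$ and $\hat B^\gamma$.
2. Clip the entries of $\hat B^\gamma$ to $[-\lambda,\lambda]$ and apply cap. Call the result $W$.
3. Take $n$ further transitions $s\to s'$ and put $u=W(s-\hat m)$. Divide $(-1,1)$ into $q=\lceil\sqrt n\rceil$ equal intervals. For each $i$, group the transitions by the interval containing $\tanh u_i$. If group $k$ has size $n_k$ and $s'_i$ has mean $\bar s_k$ on it, set $\hat a_i=1-\sum_kn_k\bar s_k^2/n$.
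4. With $\hat A=\mathrm{diag}(\hat a_i)$, output $\hat J=\mathrm{cap}(\hat A^{-1}W)$, reading $1/0$ as $0$.

The rule reads each observation once and does not maximize a likelihood. As in [1], its error is $\epsilon=N^{-2}\|\hat J-J(t)\|_F^2$.

For constant $J$ and $h$, a sequence of stationary networks has *fading memory* if, for every fixed $p$, the windows $Y_k=(s(k),\dots,s(k+p+1))$ satisfy
$$
\lim_{k\to\infty}\limsup_{N\to\infty}\frac1N E\big\|\mathrm{Cov}(Y_k\mid s(0))-\mathrm{Cov}\,Y_k\big\|_1=0.\tag{5}
$$

**Theorem 1.** *Consider any sequence of networks satisfying (2), with $\lambda\to0$ and $n\to\infty$ as $N\to\infty$, both arbitrarily slowly.*

*(a) Fix $t$ and take $p=t$. Use $R=\lceil\alpha N\rceil$ independent trials as the first batch and $n$ more as the second. Then*
$$\lim_{\gamma\to0}\limsup_{\alpha\to\infty}\limsup_{N\to\infty}N\,E\epsilon=0 .$$

*(b) Suppose the networks are stationary with fading memory. Use $L=\lceil\alpha N\rceil$ consecutive windows of one trajectory, followed by its next $n$ transitions. Then*
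$$\lim_{\gamma\to0}\limsup_{p\to\infty}\limsup_{\alpha\to\infty}\limsup_{N\to\infty}N\,E\epsilon=0 .$$

Thus the error floor of order $1/N$ disappears. The theorem rests on the following replacement for the relation $D=AJC$ of [1,3]. It does not require small entries.

**Theorem 2.** *For every $\kappa$, $t$ and $\zeta>0$ there is an integer $k$ with the following property. For every $N$ and every network satisfying (2), some matrix $S$ with at most $k$ nonzero entries in each row satisfies*
$$
\big\|[B-A(t)J(t)-S]\,A(t-1)\big\|_F^2\le\zeta N .\tag{6}
$$

By *SK couplings of symmetry $\eta$* we mean $J_{ii}=0$ and independent centered Gaussian pairs $(J_{ij},J_{ji})$ with variances $g^2/N$ and correlation $\eta$. Almost surely, $\|J\|\le3g$ and $|J_{ij}|\le N^{-1/4}$ for large $N$. Theorem 1(a) therefore covers all $g$ and $\eta$. One-lag rules do not.

**Proposition 3.** *Take SK couplings with $g>0$ and $0<|\eta|<1$, zero field, a uniform start and $t=1$. There is $c>0$ such that, with probability tending to one, every one-lag rule has $\epsilon\ge c/N$ even with exact correlations. The same lower bound holds for a stationary network with fading memory built from these couplings.*

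**Proposition 4.** *Fading memory holds if the relaxation time is bounded, meaning that $\mathrm{Var}\,E[f(s(k))\mid s(0)]\le\varepsilon_k\mathrm{Var}f$ for all $f$ and all large $N$, with $\varepsilon_k\to0$. This is the case, in any constant field, if $\lambda\to0$, $\|J\|\le0.82$, and all rows and columns of $J$ have length at most $0.41$.*

Theorem 1(b) is therefore unconditional for asymmetric or symmetric SK couplings with $g\le0.4$, since then $\|J\|\to2g$. This is about the range in which TAP inversion has a solution in the simulations of [3]. For general $\eta$, the bound $\|J\|\le(2\sqrt2+o(1))g$ gives the range $g\le0.28$.

**Derivation of the multi-lag inversion.—** We first bound the covariances. We then prove Theorem 2 for a smoothed network and transfer it to the spins. All regressions include a constant.

Let $P$ be the transition operator of one step. Let $\partial_jf$ be half the difference between the values of $f$ at $s_j=1$ and $s_j=-1$. If $\rho$ bounds the lengths of the rows and columns of $J$, put
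$$
K_0=\big(2\|J\|+\tfrac83\lambda\rho^2\big)^2+16\rho^4\cosh^22\lambda,\qquad b=\frac{\rho^2\sinh^22\lambda}{\lambda^2},
$$
$$
K_1=K_0e^b,\qquad\Gamma=\frac{K_0}4\sum_{k\ge1}\frac{b^{k-1}}{k\,k!}.\tag{7}
$$
Replacing $\|J\|$, $\lambda$ and $\rho$ by $\kappa$ gives constants valid for all steps of all networks satisfying (2).

**Lemma 5.**

*(i) $|\partial Pf|^2\le\Gamma\,P|\partial f|^2$ and $|\partial Pf|^2\le K_1[P(f^2)-(Pf)^2]$.*

*(ii) $\mathrm{Var}f(s(t))\le(1+\Gamma+\dots+\Gamma^t)\,E|\partial f(s(t))|^2$. In particular, $\|\mathrm{Cov}\,s(t)\|$ is bounded in terms of $\kappa$ and $t$.*

*(iii) $\mathrm{Cov}(s(0),\dots,s(t))\succeq c_0\,\mathrm{diag}(A(-1),\dots,A(t-1))$, where $c_0>0$ depends only on $\kappa$.*

*Proof.* Fix the present state $x$ and put $\xi_j=s'_j-\tanh\theta_j$. The products $\prod_{j\in I}\xi_j\cosh\theta_j$ form an orthonormal basis for functions of $s'$. Call $|I|$ the degree. Flipping $x_l$ multiplies the law of $s'$ by
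$$
\Lambda_l=\prod_j(1+c_{jl}\,\xi_j\cosh\theta_j),\qquad c_{jl}=\frac{T_{jl}\,\mathrm{sech}\,\theta_j}{1+T_{jl}\tanh\theta_j},\qquad T_{jl}=-x_l\tanh2J_{jl}.
$$
Expand the denominator and use $\sum_{k\ge0}\mathrm{sech}^2\theta\tanh^{2k}\theta=1$. Cauchy–Schwarz gives $\|c\|^2\le\sum_{k\ge1}\|T^{\circ k}\|^2$, where $\circ k$ denotes an entrywise power. Bounding row and column sums gives
$$\|T\|\le2\|J\|+\tfrac83\lambda\rho^2,\qquad \|T^{\circ k}\|\le4\rho^2\tanh^{k-2}2\lambda\quad(k\ge2).$$
So $\|c\|^2\le K_0$. Also $|c_{jl}|\le\sinh2|J_{jl}|$, so the diagonal entries of $c^Tc$ are at most $b$.

By Schur's bound for entrywise products of positive matrices, the degree-$k$ part of $\sum_lu_l\Lambda_l$ has squared norm at most
$$
u^T(c^Tc)^{\circ k}u/k!\le K_0b^{k-1}|u|^2/k!\qquad(k\ge1).\tag{8}
$$
Now $\partial_lPf=-\tfrac12x_lE[f(\Lambda_l-1)\mid x]$. The degree-$k$ parts $f_k$ of $f$ satisfy
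$$\mathrm{Var}(f\mid x)\le\sum_kk\,E[f_k^2\mid x]\le P|\partial f|^2 .$$
Cauchy–Schwarz, with and without the weights $k$, gives (i). Summing the conditional variances of the successive steps gives (ii).

For (iii) we use a discrete Cramér–Rao argument. For a space-time site $l=(j,\tau)$ let $\xi_l=s_j(\tau)-\tanh\theta_j(\tau-1)$ and $v_l=E\xi_l^2=a_j(\tau-1)$. Let $\Lambda_l$ refer to the step $\tau\to\tau+1$, and put
$$\Psi_l=\xi_l+\tfrac12s_l\,\xi_l^2(\Lambda_l-1).$$
Flipping $s_l$ multiplies the probability of a trajectory by $e^{-2s_l\theta_j(\tau-1)}\Lambda_l$. This change of variables gives $E[F\Psi_l]=E[\mathrm{sech}^2\theta_j(\tau-1)\,\partial_lF]$ for every $F$. Hence $E\Psi_l=0$ and $\mathrm{Cov}(u\cdot s,u\cdot\Psi)=\sum u_l^2v_l$.

Each of the two parts of $u\cdot\Psi$ is a sum of martingale differences. By (8) and $\xi_l^4\le4\xi_l^2$, we have $\mathrm{Var}(u\cdot\Psi)\le(2+2K_1)\sum u_l^2v_l$. Cauchy–Schwarz gives (iii) with $c_0=1/(2+2K_1)$. ∎

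*The smoothed network.* Realize (1) as $s'_j=\mathrm{sign}[\tanh\theta_j+\mathrm{erf}(z_j/\sqrt2)]$, with independent standard Gaussians $z_j$ at each step. For $0<\sigma\le1$, use the same Gaussians to define
$$
x_j(\tau+1)=f(\tilde\theta_j(\tau),z_j),\qquad f(\theta,z)=\tanh\frac{\tanh\theta+\mathrm{erf}(z/\sqrt2)}\sigma+\sigma z ,
$$
where $\tilde\theta(\tau)=h(\tau)+J(\tau)x(\tau)$ and $\tilde\theta(-1)=\theta(-1)$. Given the past, the mean of $(x_j-s_j)^2$ is $O(\sigma+|\tilde\theta_j-\theta_j|)$. By induction,
$$
N^{-1}E|x(\tau)-s(\tau)|^2\to0\quad\text{as }\sigma\to0,\tag{9}
$$
for each $\tau$, uniformly over $N$ and over networks satisfying (2).

Until the end of Lemma 7, we fix $\sigma,\kappa,t$, and $K$ denotes constants depending only on them. Write $\tilde X=(X',x)$, where $x=x(t)$ and $X'$ collects the earlier times. This vector is a $K$-Lipschitz function of the Gaussians. The Gaussian Poincaré inequalities [12] therefore give
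$$
E|F(\tilde X)-EF|^k\le K\,E|\nabla F(\tilde X)|^k,\qquad k=2,4.\tag{10}
$$
Since $\partial_zf\ge\sigma$, each $x_j(\tau)$ has conditional variance at least $\sigma^2$. So a bound on $\mathrm{Var}(u\cdot\tilde X)$ bounds the last block of $u$. By (10) it then bounds the variance of the remaining terms, and we can repeat the argument. Thus
$$K^{-1}\preceq\mathrm{Cov}\,\tilde X\preceq K.\tag{11}$$

We now consider an arbitrary sequence of networks and pass to subsequences freely. The following terms refer to sequences.

- A vector of bounded length is *diffuse* if its largest entry in modulus tends to zero. Equivalently, its $\ell^4$ norm tends to zero.
- A vector of bounded length is *sparse* if, for each $\zeta>0$, it is eventually within $\zeta$ of vectors with boundedly many nonzero entries.
- A *linear variable* is $u\cdot(\tilde X-E\tilde X)$ with $|u|$ bounded. It is *old* if its coefficient on $x(t)$ is sparse.
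- A $C^2$ function $F$ is *flat* if $\sup|\nabla F|$ and $\sup\|\nabla^2F\|$ stay bounded and $E\,\mathrm{tr}[(\nabla^2F(\tilde X))^4]\to0$.
- A centered variable $Z$ is *noise for* $Y$ if $Ee^{i(Z+Y)}-e^{-\mathrm{Var}Z/2}\,Ee^{iY}\to0$.

Along a subsequence, every bounded vector splits into a diffuse and a sparse part, $u=u^{\rm d}+u^{\rm s}$. To see this, order the entries by modulus, make each ordered entry converge, and let $u^{\rm s}$ keep a sufficiently slowly growing number of them.

**Lemma 6.**

*(i) If $G$ is flat and $E\nabla_xG$ is diffuse, then the residual $r_G$ of $G$ after regression on $X'$ is noise for every old variable.*

*(ii) If $F$ is flat, then its residual after regression on $\tilde X$ is noise for every linear variable.*

All the classes here are vector spaces. So each statement extends to finite families: the residuals become jointly Gaussian and independent of the other variables. By (10) fourth moments are bounded, so covariances also pass to the limit.

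*Proof.* We show that (ii) at time $t-1$ implies (i) at time $t$, which implies (ii) at time $t$. Statement (ii) is trivial at time $-1$.

Let $G$ be as in (i). Apply (10) with $k=4$ to each $\partial G/\partial x_j$ and sum over $j$. Since $\sum_j|He_j|^4\le\mathrm{tr}H^4$ for symmetric $H$, we obtain
$$E\sum_j(\partial G/\partial x_j)^4\to0.\tag{12}$$
Write $G=\phi(X',z)$, where $z$ is the Gaussian vector of the last step. With $\mathcal J$ the Jacobian of $(X',z)\mapsto\tilde X$, which has bounded norm,
$$\nabla^2\phi=\mathcal J^T(\nabla^2G)\mathcal J+\sum_j\frac{\partial G}{\partial x_j}\,\nabla^2f(\tilde\theta_j,z_j).$$
The variables $(\tilde\theta,z)$ are an affine function of $(X',z)$ with bounded norm. In these variables the last sum is block diagonal, with $2\times2$ blocks of norm at most $K|\partial G/\partial x_j|$. Hence $E\,\mathrm{tr}[(\nabla^2\phi)^4]\to0$, and we draw four conclusions.

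First, $\bar\phi(X')=E_z\phi$ is flat, by Jensen's inequality.

Second, $\mathrm{Var}_z\phi$ concentrates around its mean $\varsigma$. Its derivative along a unit vector $u$ is $2\,\mathrm{Cov}_z(\phi,u\cdot\nabla_{X'}\phi)$. By the Poincaré inequality in $z$ this is $O((E_z\|\nabla^2\phi\|^2)^{1/2})$, so (10) applies.

Third, $\phi-\bar\phi$ is conditionally Gaussian in the limit. We use Chatterjee's inequality [11]: for a $C^2$ function $\phi$ of a standard Gaussian vector, with finite fourth moment, the total variation distance to the normal law of the same mean and variance is at most
$$2\sqrt5\,(E|\nabla\phi|^4)^{1/4}(E\|\nabla^2\phi\|^4)^{1/4}/\mathrm{Var}\,\phi .$$
When the variance is small, both centered characteristic functions are close to $1$ anyway. So $E_ze^{i(\phi-\bar\phi)}-e^{-\varsigma/2}\to0$ in probability.

Fourth, let $I$ be a set of boundedly many sites. By (12) and the Poincaré inequality, averaging $\phi$ over $z_I$ changes it by $o(1)$ in $L^2$. Therefore
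$$
E\big[e^{i(\phi-\bar\phi)}\Phi(X',z_I)\big]=e^{-\varsigma/2}E\Phi+o(1)\qquad\text{whenever }|\Phi|\le1.\tag{13}
$$

Now $r_G=(\phi-\bar\phi)+\bar\phi^\perp$, where $\bar\phi^\perp$ is the residual of $\bar\phi$ on $X'$. Let $Y$ be old. By approximation in $L^2$, we may assume that its coefficient on $x$ is supported on such a set $I$. Then $Y$ is a uniformly Lipschitz function of $z_I$ and of boundedly many linear variables of $X'$, including the centered fields $\tilde\theta_I$. The induction hypothesis shows that $\bar\phi^\perp$ is noise for $Y$. Take $\Phi=e^{i(\bar\phi^\perp+Y)}$ in (13). Since $\mathrm{Var}\,r_G=\varsigma+\mathrm{Var}\,\bar\phi^\perp$, this proves (i).

For (ii), the regression coefficients of $F$ are bounded by (10) and (11). So its residual is again flat, and we may assume that $F$ equals its residual. Let $Y$ be linear. Split $E\nabla_xF$ and the coefficient of $Y$ on $x$ into diffuse and sparse parts. This gives
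$$F=r_G+O,\qquad Y=r_{G'}+O',$$
with $G,G'$ as in (i) and $O,O'$ old.

We have $\mathrm{Cov}(F,O)=0$, and $\mathrm{Cov}(r_G,O)\to0$ by (i). Hence $O\to0$ in $L^2$. The variable $r_{G'}$ is linear, so $\mathrm{Cov}(r_G,r_{G'})=\mathrm{Cov}(F,r_{G'})+o(1)\to0$. By (i), the pair $(r_G,r_{G'})$ becomes Gaussian and independent of $O'$. Thus $F$ is noise for $Y$. ∎

Let $\tilde B$ be the coefficient of $x(t)$ in the regression of $\tilde y=\tanh\tilde\theta(t)$ on $\tilde X$. Put $\tilde a_i=E\,\mathrm{sech}^2\tilde\theta_i(t)$, and let $J_i$ be row $i$ of $J(t)$.

**Lemma 7.** *For each $\zeta>0$ there is $k=k(\zeta,\sigma,\kappa,t)$ such that every vector $e=\tilde B_i-\tilde a_iJ_i$ is within $\zeta$ of a vector with at most $k$ nonzero entries.*

*Proof.* Otherwise, take a sequence of counterexamples with $k\to\infty$. By (11), $e$ is bounded, so we can split $e=e^{\rm d}+e^{\rm s}$. It suffices to show that $|e^{\rm d}|\to0$.

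Let $r$ be the residual of $x$ on $X'$ and let $\Sigma=\mathrm{Cov}\,r$. Then $K^{-1}\preceq\Sigma\preceq K$, and the normal equations give
$$\Sigma e=\mathrm{Cov}\big(r,\ \tanh\tilde\theta_i(t)-\tilde a_i\tilde\theta_i(t)\big).\tag{14}$$
If $w$ is diffuse, Lemma 6(i) applies to $w\cdot r$. Every centered coordinate $x_j$ is old. So $(\Sigma w)_j=\mathrm{Cov}(x_j,w\cdot r)\to0$ along every sequence of indices $j$. Thus $\Sigma$ preserves diffuse vectors. So does $\Sigma^{-1}$, which is uniformly approximated in operator norm by polynomials in $\Sigma$.

Take $w=\Sigma^{-1}e^{\rm d}$. Splitting $J_i$ gives $\tilde\theta_i(t)=E\tilde\theta_i(t)+J_i^{\rm d}\cdot r+O$ with $O$ old. The pair $(w\cdot r,\,J_i^{\rm d}\cdot r)$ becomes Gaussian and independent of $O$. Gaussian integration by parts in the limit gives
$$\mathrm{Cov}(w\cdot r,\tanh\tilde\theta_i)=\tilde a_i\,\mathrm{Cov}(w\cdot r,\tilde\theta_i)+o(1).$$
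The size of $E\tilde\theta_i$ does not matter, because the translates of $\tanh$ and $\mathrm{sech}^2$ are uniformly bounded and Lipschitz. By (14), $e^{\rm d}\cdot e\to0$. Also $e^{\rm d}\cdot e^{\rm s}\to0$, so $|e^{\rm d}|\to0$. ∎

*Proof of Theorem 2.* Regressing $s(t+1)$ on $X$ is the same as regressing $y=\tanh\theta(t)$. Let $\Pi$ and $\tilde\Pi$ be the orthogonal projections in $L^2$ onto the spans of the centered coordinates of $X$ and $\tilde X$. They have equal rank, so in Hilbert–Schmidt norm $\|\Pi-\tilde\Pi\|_F^2=2\|(1-\tilde\Pi)\Pi\|_F^2$.

Evaluate the last norm on the normalized principal components of $X$. By Lemma 5(iii) and (3), at most $16\kappa^2(t+1)N/\log^2\nu$ components have variance below $c_0\nu$. Therefore
$$
\tfrac12\|\Pi-\tilde\Pi\|_F^2\le\frac{16\kappa^2(t+1)N}{\log^2\nu}+\frac1{c_0\nu}\sum_{\tau\le t}E|x(\tau)-s(\tau)|^2 .
$$
Moreover,
$$E|\Pi y-\tilde\Pi\tilde y|^2\le2\|\mathrm{Cov}\,y\|\,\|\Pi-\tilde\Pi\|_F^2+2E|y-\tilde y|^2,$$
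and $\mathrm{Cov}\,y\preceq\mathrm{Cov}\,s(t+1)$ is bounded by Lemma 5(ii). Choose first $\nu$ and then $\sigma$. By (9), $N^{-1}E|\Pi y-\tilde\Pi\tilde y|^2$ becomes as small as we wish, uniformly over networks.

Let $\xi=s(t)-\tanh\theta(t-1)$ and $V=\mathrm{Cov}\,\xi=A(t-1)$. The matrix $V'=\mathrm{Cov}(x(t),\xi)$ is diagonal with $\|V'\|\le2$. Since $\xi$ is uncorrelated with all earlier variables,
$$\|BV-\tilde BV'\|_F^2=\|\mathrm{Cov}(\Pi y-\tilde\Pi\tilde y,\xi)\|_F^2\le E|\Pi y-\tilde\Pi\tilde y|^2 .$$
By (9), $N^{-1}\|V-V'\|_F^2$ and $N^{-1}\sum_i(\tilde a_i-a_i(t))^2$ are also small. Now fix $\sigma$. Lemma 7 writes $\tilde B$ as $\mathrm{diag}(\tilde a_i)J(t)+\tilde S$ plus arbitrarily short rows, where $\tilde S$ has boundedly many nonzero entries per row. Then (6) holds with $S=\tilde SV'V^{-1}$. ∎

**Performance of the algorithms.—** We begin with the error of one-lag rules.

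*Proof of Proposition 3.* Fix $i$ and put $\theta=\sum_jJ_{ij}s_j(1)$ and $\theta'=\sum_jJ_{ji}s_j(1)$. Take two independent runs with the same $J$. Condition on both initial states and on all couplings not involving $i$. The summands for different $j$ are then independent.

Let $\varphi_j=\sum_{l\ne i}J_{jl}s_l(0)$. Gaussian integration by parts gives
$$E[J_{ji}s_j(1)]=\frac{g^2}N\,s_i(0)\,[\mathrm{sech}^2\varphi_j+O(N^{-1/2})],$$
and $E[J_{ij}s_j(1)]$ is $\eta$ times this. Up to $o(1)$, covariances between the two runs are multiples of $N^{-1}\sum_j\tanh\varphi_j^{(1)}\tanh\varphi_j^{(2)}$.

Given the initial states, the $\varphi_j$ are Gaussian with variances tending to $g^2$. Their covariances are $O(1/N)$ between sites and tend to zero in probability between runs. So the last average tends to $0$, while $N^{-1}\sum_j\mathrm{sech}^2\varphi_j\to a_0=E\,\mathrm{sech}^2(gz)$.

Put $\beta=\eta a_0g^2$. By Lyapunov's central limit theorem, the pairs $(\theta,\theta')$ of the two runs converge to independent copies of
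$$(\beta\chi+Z,\ \beta\chi/\eta+Z').$$
Here $\chi$ is a fair sign, and $(Z,Z')$ is an independent Gaussian pair with variances $g^2$ and correlation $\eta$. All moments are bounded. Independence of the two limits shows that averages at fixed $J$ converge in probability:
$$
\begin{aligned}
E[\theta\,(\theta,\theta')\mid J]&\to U_1=g^2(1,\eta)+\beta^2(1,1/\eta),\\
E[\tanh\theta\,(\theta,\theta')\mid J]&\to U_2=a_1g^2(1,\eta)+a_2\beta^2(1,1/\eta),
\end{aligned}
$$
where $a_1=E\,\mathrm{sech}^2(\beta+Z)$ and $a_2=E\tanh(\beta+Z)/\beta$.

The function $E\,\mathrm{sech}^2(x+Z)$ is strictly decreasing in $|x|$, and $a_2$ is its average between $0$ and $\beta$. So $a_2>a_1$. Since $\eta^2\ne1$, the vectors $U_1$ and $U_2$ are linearly independent.

All magnetizations vanish by symmetry. A one-lag rule has $(\hat J_i-J_i)C=c_iD_i-J_iC$ for some scalar $c_i$. Take scalar products with row $i$ and column $i$ of $J$. The entry $D_{ii}$ drops out because $J_{ii}=0$, and we obtain $c_i(U_2+o(1))-U_1+o(1)$. This is bounded away from zero uniformly in $c_i$. Since $\|C\|$ and $\|J\|$ are bounded, $|\hat J_i-J_i|$ is bounded below. By exchangeability this holds for a fraction $1-o(1)$ of the rows.

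For the stationary example, take three layers of $N$ spins, with couplings $J$ from the first to the second and from the second to the third. This network forgets its state in three steps. At equal times the layers are independent, and the rows of the third layer reproduce the calculation above. ∎

For the multi-lag rule we need three stability estimates. Write $\mathcal E_K(C)=\mathrm{tr}(C-K)_+$.

**Lemma 8.**

*(i) If $\|W_0\|\le\kappa$ and $F$ has rank at most $r$, then for every matrix $H$,*
$$\|\mathrm{cap}(W_0+F+H)-W_0\|_F\le\|H\|_F+\kappa\sqrt{8r}.$$

*(ii) Let $M$ be the joint covariance of a target $y$ and regressors $X$, and let $M'\succeq0$ have the same size. For every $K>0$, the blocks (4) computed from them satisfy*
$$\|B^\gamma-B'^\gamma\|_F^2\le(4K\gamma^{-2}+\gamma^{-1})\|M-M'\|_1+2\gamma^{-1}\mathcal E_K(\mathrm{Cov}\,y).$$

*(iii) Let $\mathcal C=\mathrm{Cov}(s(0),\dots,s(T-1))$, with $T$ a multiple of $p+2$. Let $\mathcal C^{\rm b}$ keep only its diagonal blocks of $p+2$ consecutive times. There are numbers $\Delta_t\ge0$ such that, for $p\le t\le T-2$ and every $K>0$,*
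$$\|(B^\gamma-B)A(t-1)\|_F^2\le(K+\gamma)\Delta_t+\mathcal E_K(\mathrm{Cov}\,s(t+1)),$$
$$\sum_t\Delta_t\le\gamma^{-1}\|\mathcal C^{\rm b}-\mathcal C\|_1+TN\psi(\gamma).$$
*Here $\psi$ depends only on $\kappa$, and $\psi(\gamma)\to0$ as $\gamma\to0$.*

*Proof.* (i) The map cap is a projection onto a convex set, so it is 1-Lipschitz in Frobenius norm. At most $r$ singular values of $W_0+F$ exceed $\kappa$. Hence $\mathrm{cap}(W_0+F)-W_0$ has rank at most $2r$ and norm at most $2\kappa$.

(ii) Let $\mathsf y,\mathsf X$ be the row blocks of $M^{1/2}$. The full coefficient matrix is $\mathsf y\,\Phi(\mathsf X)$, where $\Phi(\mathsf X)=\mathsf X^T(\mathsf X\mathsf X^T+\gamma)^{-1}$ has norm at most $1/(2\sqrt\gamma)$. This matrix $\Phi$ is a block of the resolvent of $\left(\begin{smallmatrix}0&\mathsf X\\\mathsf X^T&0\end{smallmatrix}\right)$ at $i\sqrt\gamma$. So $\|\Phi-\Phi'\|_F\le\sqrt2\,\|\mathsf X-\mathsf X'\|_F/\gamma$.

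Write the difference of the coefficient matrices as $\mathsf y(\Phi-\Phi')+(\mathsf y-\mathsf y')\Phi'$. The first term satisfies
$$\|\mathsf y(\Phi-\Phi')\|_F^2\le K\|\Phi-\Phi'\|_F^2+\gamma^{-1}\mathcal E_K(\mathrm{Cov}\,y).$$
The Powers–Størmer inequality [13], $\|M^{1/2}-M'^{1/2}\|_F^2\le\|M-M'\|_1$, completes the bound.

(iii) For $-1\le t\le T-2$, let $\Sigma_t$ be the covariance of the residual of $s(t+1)$ on all earlier times. Let
$$G_t=\gamma+\mathrm{Cov}\,s(t+1)-\mathbf D(\mathbf C+\gamma)^{-1}\mathbf D^T,$$
with the window cut off at time $0$. The residual covariance of the ridge predictor lies between $\Sigma_t$ and $G_t$. Put $\Delta_t=\log\det G_t-\log\det\Sigma_t$.

The squared $L^2$ distance between the two predictors is at most $\mathrm{tr}(G_t-\Sigma_t)$. Their difference has covariance $(B^\gamma-B)A(t-1)$ with $s(t)-\tanh\theta(t-1)$. Hence $\|(B^\gamma-B)A(t-1)\|_F^2\le\mathrm{tr}(G_tQ)$, where $Q=1-G_t^{-1/2}\Sigma_tG_t^{-1/2}$. We have $0\preceq Q\preceq1$, $\mathrm{tr}\,Q\le\Delta_t$ and $G_t\preceq\gamma+\mathrm{Cov}\,s(t+1)$. This gives the first bound.

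Schur complements decrease when regressors are added. With the concavity of $\log\det$, this yields
$$\sum_t\log\det G_t\le\log\det(\gamma+\mathcal C^{\rm b})\le\log\det(\gamma+\mathcal C)+\gamma^{-1}\|\mathcal C^{\rm b}-\mathcal C\|_1 .$$
Also $\sum_t\log\det\Sigma_t=\log\det\mathcal C$. By Lemma 5(iii),
$$\log\det(1+\gamma\mathcal C^{-1})\le\sum_{i,t}\log\Big(1+\frac\gamma{c_0a_i(t)}\Big).$$
Gains above $\sqrt\gamma$ contribute at most $TN\sqrt\gamma/c_0$. By (3), the others contribute $O(TN/|\log\gamma|)$. ∎

*Proof of Theorem 1(a).* Call a nonnegative quantity *negligible* if, divided by $N$, it tends to zero in probability in the iterated limit of the theorem. For quantities bounded by a multiple of $N$, this is equivalent to convergence in mean. Write $A=A(t)$ and $J=J(t)$.

*Step 1: sampling.* The vector $(s(t+1),X)$ has $d=(p+2)N$ bounded entries. Its empirical covariance satisfies
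$$E\|\hat M-M\|_1\le\sqrt d\,E\|\hat M-M\|_F=O(d\sqrt{d/R}),$$
and $E|\hat m-m|^2\le N/R$. Apply Lemma 8(ii) and (iii) with $K=\|\mathrm{Cov}\,s(t+1)\|$ and $T=t+2$, so that $\mathcal C^{\rm b}=\mathcal C$. It follows that $\|(\hat B^\gamma-B)A(t-1)\|_F^2$ is negligible.

*Step 2: clipping.* Consider the columns with $a_j(t-1)\ge\nu$. The entries of $AJ$ lie in $[-\lambda,\lambda]$. By Theorem 2, the squared distance on these columns between the clipped matrix and $AJ$ is at most
$$2\nu^{-2}\big[\zeta N+\|(\hat B^\gamma-B)A(t-1)\|_F^2\big]+4k\lambda^2N.$$
The other columns form a perturbation whose rank is bounded by (3). Apply Lemma 8(i), take the limits of the theorem, and then let $\zeta\to0$ and $\nu\to0$. This shows that $\|W-AJ\|_F^2$ is negligible. For a state $s$ of the second batch it follows that
$$
E|(W-AJ)(s-\hat m)|^2\le2\|C\|\,E\|W-AJ\|_F^2+8\kappa^2E|\hat m-m|^2\tag{15}
$$
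is negligible.

*Step 3: gains.* Fix $i$. Regard $s_i'$ and $y=\tanh\theta_i$ as vectors indexed by the second batch, with root mean square norm $|\cdot|_n$. Let $H$ be the orthogonal projection that averages within groups. Then $\hat a_i=1-|Hs'_i|_n^2$. Put $\bar a_i=1-|y|_n^2$ and $\bar A=\mathrm{diag}(\bar a_i)$. With $\hat y=\tanh(h_i+J_i\cdot\hat m+u_i/a_i)$,
$$\tfrac12|\hat a_i-\bar a_i|\le|H(s_i'-y)|_n+|y-\hat y|_n+|\hat y-H\hat y|_n .$$

The group of a transition is known before its outcome. So the sum $\Xi_k$ of $s_i'-y$ over group $k$ is a sum of martingale differences, and $\sum_kE\,\Xi_k^2\le n$. Therefore
$$E|H(s'_i-y)|_n^2\le\frac2n\sum_kE|\Xi_k|\le2\sqrt{q/n}\to0.$$

For the other two terms, (3) lets us restrict attention to rows with $a_i\ge\nu$. On these rows $|y-\hat y|\le\nu^{-1}|(W_i-a_iJ_i)\cdot(s-\hat m)|$, which is controlled by (15). For fixed $K$, the oscillation of $\hat y$ tends to zero on all groups that meet $\{|u_i|\le K\}$. Since $|u|^2\le4\kappa^2N$, the remaining groups contain at most a fraction $4\kappa^2/K^2$ of the pairs of a row and a transition.

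Hence $\|\hat A-\bar A\|_F^2$ is negligible. By independence of the trials, $E\|(\bar A-A)J\|_F^2\le\kappa^2N/n$. So $\|W-\hat AJ\|_F^2$ is negligible.

*Step 4: division.* On rows with $\hat a_i\ge\nu$, the squared norm of $\hat A^{-1}W-J$ is negligible. By (3) for $\bar A$, the number of other rows is at most
$$16\kappa^2N/\log^2(2\nu)+\nu^{-2}\|\hat A-\bar A\|_F^2 .$$
Lemma 8(i), followed by $\nu\to0$, shows that $\|\hat J-J\|_F^2$ is negligible. It is at most $4\kappa^2N$, so the convergence holds in mean. ∎

**Stationary case.—** The constants in Theorem 2 depend on $t$, so we cannot simply let $t\to\infty$. Instead we condition on a distant state and choose a good time by Lemma 8(iii), whose constants do not depend on $T$.

*Proof of Theorem 1(b).* Let $\mu_k=N^{-1}E|E[s(k)\mid s(0)]-m|^2\le1$. Taking traces in (5) shows that $\limsup_N\mu_k\to0$. Lemma 5(ii) gives $\mathrm{Cov}(s(k)\mid s(0))\preceq K^{(k)}$ for a constant independent of $N$. Hence $\mathcal E_{K^{(k)}}(C)\le\mu_kN$, and
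$$\lim_{K\to\infty}\limsup_{N\to\infty}\mathcal E_K(C)/N=0.\tag{16}$$

*Sampling.* Write each centered window $(s(t+1),X)$ as $Z+U$, where $U$ is its conditional mean given the state $k$ steps before the window begins. Then $E|U|^2\le\mu_kd$. So dropping $U$ changes the empirical second moment by $O(d\sqrt{\mu_k})$ in expected trace norm.

The differences between $ZZ^T$ and its conditional mean are uncorrelated at time separations above $k+p+1$. Their time average therefore has expected trace norm $O(d\sqrt{(k+p)d/L})$. The conditional means are close to $M$ by (5). In the same way, the squared error of the empirical mean has expectation $O(\mu_kd+(k+p)d/L)$.

Let $N$, $\alpha$ and $k$ tend to infinity in this order. Then $E\|\hat M-M\|_1/N\to0$. By Lemma 8(ii) and (16), $\|\hat B^\gamma-B^\gamma\|_F^2$ is negligible.

*Conditioning.* Take an independent stationary copy and condition on $s(-1)=\omega$. The conditioned chain starts from independent spins, so Theorem 2 and Lemma 8(iii) apply to it. We mark its quantities by $\omega$. In the meaning of "negligible" we insert a limit $T\to\infty$ just after $\alpha\to\infty$.

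In each block of $p+2$ times, subtract from the spins their conditional means given the state just before that block. The resulting blocks are uncorrelated given $\omega$. After centering given $\omega$, the subtracted vector has mean square at most $TN\bar\mu$, where $\bar\mu$ is the average of $\mu_1,\dots,\mu_{p+2}$. So $\mathcal C_\omega$ is within $2TN\sqrt{\bar\mu}$ of a block diagonal matrix in expected trace norm. Passing to diagonal blocks does not increase this norm. Thus
$$E\|\mathcal C^{\rm b}_\omega-\mathcal C_\omega\|_1\le4TN\sqrt{\bar\mu}.$$

For large $T$, Lemma 8(iii) now gives a time $t\in[T/2,T-2]$, not depending on $\omega$, with
$$E\Delta_t\le3N\big[4\sqrt{\bar\mu}/\gamma+\psi(\gamma)\big].$$
This is negligible. By (5), $\mathrm{Cov}_\omega s(t+1)$ is close to $C$ in trace norm. Together with (16), Lemma 8(iii) then shows that $\|(B^\gamma_\omega-B_\omega)A_\omega(t-1)\|_F^2$ is negligible. By (5), (16) and Lemma 8(ii), so is $\|B^\gamma_\omega-B^\gamma\|_F^2$.

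Step 2 above now shows that $\|W-A_\omega(t)J\|_F^2$ is negligible. The mean of $A_\omega(t)$ is the stationary gain matrix $A$, and $\omega$ is independent of $W$. Therefore both terms on the right of
$$E\|W-A_\omega(t)J\|_F^2=E\|W-AJ\|_F^2+E\|(A_\omega(t)-A)J\|_F^2\tag{17}$$
are negligible.

*Gains.* Independence of the trials was used twice in Steps 2 and 3. The first use was (15). For a state at least $k$ steps after the first batch, we replace its right side by
$$3K^{(k)}E\|W-AJ\|_F^2+12\kappa^2\big(\mu_kN+E|\hat m-m|^2\big),$$
and let $k\to\infty$ last. The first $k$ transitions are a vanishing fraction of the second batch.

The second use was the bound on $(\bar A-A)J$. For each transition, subtract from $\mathrm{sech}^2\theta_i$ its conditional mean given the state $t+1$ steps earlier. The time average of these differences has mean square $O(T/n)$. The matrices of conditional means have the law of $A_\omega(t)$. By convexity and (17), $\|(\bar A-A)J\|_F^2$ is negligible. The rest of Steps 3 and 4 is unchanged. ∎

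*Proof of Proposition 4.* Let $Y=Y_{k+l}$, of dimension $d$. Put $H=\mathrm{Cov}(Y\mid s(l))$ and $U=E[Y\mid s(l)]$. Then
$$\mathrm{Cov}(Y\mid s(0))-\mathrm{Cov}\,Y=\big(E[H\mid s(0)]-EH\big)+\mathrm{Cov}(U\mid s(0))-\mathrm{Cov}\,U .$$
Each of the last two matrices has expected trace at most $\varepsilon_kd$. By Lemma 5(ii), $\|H\|\le K$ for some $K=K(k,p,\kappa)$. Applying the hypothesis entrywise shows that the first term has mean squared Frobenius norm at most $\varepsilon_lK^2d$. Its expected trace norm is thus at most $K\sqrt{\varepsilon_l}\,d$. Letting $l\to\infty$ and then $k\to\infty$ proves (5).

If $\Gamma<1$, letting $t\to\infty$ in Lemma 5(ii) gives $\mathrm{Var}f\le E|\partial f|^2/(1-\Gamma)$ in the stationary state. Lemma 5(i) then gives
$$\mathrm{Var}(P^{k+1}f)\le\frac{K_1\Gamma^k}{1-\Gamma}\,\mathrm{Var}f .$$
Finally, as $\lambda\to0$, (7) becomes
$$\Gamma=(\|J\|^2+4\rho^4)\sum_{k\ge1}\frac{(4\rho^2)^{k-1}}{k\,k!}+o(1).$$
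For $\|J\|\le0.82$ and $\rho=0.41$, the two factors are below $0.786$ and $1.2$. So $\Gamma<0.95$ for large $N$. ∎

**Discussion.—** Reciprocal couplings return a spin's own past to its local field, which is then no longer Gaussian. A one-lag regression mistakes part of this echo for direct input. Regression on the earlier states removes the echo. The remaining part of the field is asymptotically Gaussian and independent of what was removed, so its regression coefficient is the mean gain. The couplings can therefore be recovered without knowing their symmetry or computing an Onsager term.

The sample size in Theorem 1 has the best possible order in $N$. A record of $L$ steps contains $LN$ bits, while describing SK couplings to a small relative error requires of order $N^2$ bits.

The results have several limits. The proof uses compactness and gives no rate at which $N\epsilon$ vanishes. The gains come from a small second batch rather than from the correlations alone, and we do not estimate the fields. In the stationary case we have not verified fading memory for SK couplings beyond the ranges given after Proposition 4, and we claim nothing when it fails. Part (a) of Theorem 1 needs no such condition.
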